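\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{A Short Proof of the Linear Coding Theorems for Secure Decentralized Pliable Index Coding with Circular Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider secure decentralized Pliable Index CODing (PICOD) with $m$ messages and $m$ users, each of whom knows $s$ circularly consecutive messages. Every user must decode one new message and learn nothing about any other individual message that it lacks. Liu and Tuninetti listed the parameters for which no linear code exists, and treated the rest with a large collection of schemes. We give short, self-contained proofs of their infeasibility and achievability theorems. Apart from a few elementary codes, achievability follows from one construction and one repetition step. When $m-s$ does not divide $m$ and the problem is linearly feasible, the code length is below $3m/(2s)+3$ for $m>2s$ and at most $4$ for $m<2s$. The latter bound was previously stated as $7$.
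\end{abstract}

\section{Introduction}
This paper revisits the secure decentralized Pliable Index CODing (PICOD) problem with circular side information. Its aim is a proof of the known linear coding theorems that is short enough to be checked in full by hand.

\paragraph*{Index Coding and Pliability}
In index coding, a sender exploits the side information of its receivers to deliver prescribed messages with few broadcasts~\cite{ic}. In the pliable version, due to Brahma and Fragouli, a receiver accepts any message that is new to it~\cite{picod}.

\paragraph*{Decentralized Problems}
Without a central sender, each coded symbol must be computable from the side information of a single user. Porter and Wootters studied this restriction for index coding~\cite{embedded}, and Liu and Tuninetti studied it for PICOD~\cite{dec}.

\paragraph*{Secure Centralized Problems}
Sasi and Rajan built codes for circular side information that give each user exactly one new message~\cite{sasi}. Further schemes and converse bounds appear in~\cite{private}.

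\paragraph*{Secure Decentralized Problems}
Liu and Tuninetti combined the two constraints in~\cite{isit}, which contains a converse bound, several infeasible cases, and codes for some parameters. In~\cite{itw}, the work closest to this one, they completed the list of linearly infeasible cases and gave codes within an additive constant of the converse for the rest. That proof takes four appendices, with separate schemes for several congruence classes and for many individual pairs $(m,s)$. We know of no other proof. The recent work~\cite{target} concerns a different model, with side information sets of unequal sizes.

{\bf Contributions:}
We reprove both theorems of~\cite{itw}.
(i) We define one family of codes, called chain codes, and prove its security by a single application of Hall's theorem.
(ii) We observe that repeating $m-s$ columns of a valid generator matrix gives another valid matrix. Together, these facts replace the appendices of~\cite{itw}, and lower the bound for the linearly feasible cases with $m<2s$ from $7$ to $4$.
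(iii) We derive all the linearly infeasible cases, for vector as well as scalar codes, from a pairing of the users.

Several ingredients come from earlier work. The argument in which one user mimics another is from~\cite{private,isit}. The endpoints of our transmissions follow the chain of desired message pairs in the \emph{converse} proof of~\cite{isit}. The block of three transmissions for $2s$ users is from~\cite{isit,itw}, and the case $(m-s)\mid m$ is from~\cite{dec,isit}. Particular codes with repeated blocks of length $m-s$ occur in~\cite{sasi,itw}. Passing from distinct representatives to nonzero minors is a standard device~\cite{edmonds}. Beyond elementary algebra, the only result we use without proof is Hall's theorem.

{\bf Paper Organization:}
Sections~\ref{sec:model} and~\ref{sec:main} give the model and the theorems. Section~\ref{sec:inf} proves infeasibility, Section~\ref{sec:ach} proves achievability, and Section~\ref{sec:end} closes the paper. The Appendix verifies the chain codes.

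\section{Problem Formulation}
\label{sec:model}
Let $1\le s<m$ and $p:=m-s$. We write $[a:b]$ for $\{a,\dots,b\}$ and read message and user indices modulo $m$. The messages $w_1,\dots,w_m$ are independent and uniform on $\mathbb F_2^\kappa$. User $u_t$ knows the messages indexed by $A_t$ and lacks those indexed by $P_t$, where
\[
A_t:=[t:t+s-1],\qquad P_t:=[t+s:t+m-1].
\]
Each user broadcasts an $\mathbb F_2$-linear function of its side information $W_{A_t}$. The whole broadcast $x$ has $\kappa\ell$ bits, and $\ell$ is the code length.

A code is \emph{valid} if for every $t$ there is a $d_t\in P_t$ such that $(x,W_{A_t})$ determines $w_{d_t}$ and
\[
I(w_j;x,W_{A_t})=0\quad\text{for all } j\in P_t\setminus\{d_t\}.
\]
The pair $(m,s)$ is \emph{linearly feasible} if a valid code exists for some $\kappa$. In that case $\ell^*$ denotes the infimum of the lengths of valid codes.

\section{Main Contributions}
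\label{sec:main}
The benchmark is the converse of~\cite{isit}, as stated in~\cite[Eq.~(3)]{itw}. It equals $m/s$ if $p\mid m$. Otherwise it equals $3m/(2s)$ for $m>2s$ and $2$ for $m<2s$. We quote it only for comparison.

\begin{thm}[Infeasible cases]
\label{thm:inf}
No valid linear code exists when
\begin{enumerate}
\item $s\in\{1,2\}$ and $m\ge 2s+1$;
\item $s\in\{3,4\}$ and $m\ge7$ is odd;
\item $s=m-2$ and $m$ is odd.
\end{enumerate}
\end{thm}

\begin{thm}[Achievability]
\label{thm:ach}
Every pair $(m,s)$ not listed in Theorem~\ref{thm:inf} is linearly feasible, and
\[
\ell^*\le
\begin{cases}
\frac ms, & p\mid m,\\[2pt]
\frac{3m}{2s}+3, & p\nmid m,\ m>2s,\\[2pt]
4, & p\nmid m,\ m<2s.
\end{cases}
\]
The second inequality is strict.
\end{thm}

These are Theorems~1 and~2 of~\cite{itw}, with a smaller constant in the last case. There the constant is stated as $7$, and the schemes given use up to $9$ transmissions.

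\section{Proof of Theorem~\ref{thm:inf}}
\label{sec:inf}
Suppose that a valid code exists. Let $V$ be the space of linear functionals spanned by the broadcast bits. For $v\in V$, let $\supp v$ index the messages on which $v$ depends. For each $t$, decodability and security give:
\begin{itemize}
\item[(D)] some $v\in V$ has $\supp v\setminus A_t=\{d_t\}$;
\item[(S)] no $v\in V$ has exactly one element of its support outside $A_t\cup\{d_t\}$.
\end{itemize}

If $d_{t+1}=t$, then $u_{t+1}$ learns all of $W_{A_t}$ and can decode $w_{d_t}$, so security forces $d_t=t+s$. The reverse implication is symmetric. Hence we may define
\[
L:=\{t:d_{t+1}=t\}=\{t:d_t=t+s\}.
\]
In all the listed cases $p\ge2$, so $L$ has no two consecutive elements. Call $u_t$ \emph{paired} if $d_t$ is adjacent to $A_t$, that is, $d_t\in\{t-1,t+s\}$. The paired users form the disjoint pairs $\{u_t,u_{t+1}\}$, $t\in L$, so their number is even.

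\subsection{Case $s=m-2$}
Every user is paired, so $m$ is even.

\subsection{Case $s\le4$, $p\ge3$}
This covers the other listed cases. In all of them $s<p$, except for $(m,s)=(7,4)$.

Call a nonzero $v\in V$ \emph{local} if its support lies in some $A_t$. Local functionals span $V$. Let $a\le b$ be the first and last elements of such a support in $A_t$. By (S), $d_{a+1}=a$ and $d_{b-s}=b$. Since $L$ has no consecutive elements,
\begin{equation}
\label{eq:ends}
a\in L,\qquad b-s\in L,\qquad b-a\le s-2\le 2.
\end{equation}

\paragraph{No support is a single point}
Suppose that $\{0\}$ is a support. Then $d_1=\dots=d_p=0$, so $L$ contains $0$ and $p$ and avoids $[1:p-1]$. As $d_0=s$, some local functional involves $w_s$. By~\eqref{eq:ends} its first index lies in $L\cap[2:s]$. Hence $s\ge p$, and $(m,s)=(7,4)$.

Now $L\subseteq\{0,3,5\}$, and~\eqref{eq:ends} allows only the ends $(0,0)$, $(0,2)$, $(3,4)$ and $(5,7)$. The supports $\{0,1,2\}$, $\{0,2\}$, $\{5,6,7\}$ and $\{5,7\}$ violate (S) at $u_2$, $u_3$, $u_2$ and $u_1$, respectively. So every local functional has support $\{0\}$ or $\{3,4\}$. A sum of functionals of the second kind is zero or local. Thus each $v\in V$ is supported in $\{0,3,4\}$ and involves both or neither of $w_3,w_4$. This contradicts (D) at $u_5$.

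For $s\le2$, it follows from~\eqref{eq:ends} that $V=\{0\}$, which is impossible. It remains to show that $m$ is even when $s\in\{3,4\}$ and $m\ge7$.

\paragraph{Condition (D) holds with a local functional}
Take $v$ as in (D), and write $v=\sum_{a\in L}v_a$ with $v_a\in V$ supported in $[a:a+2]$. Put $S_a:=\supp v_a\cap P_t$. The sets $[a:a+2]\cap P_t$, $a\in L$, are subintervals of $P_t$, and any two share at most one point.

Suppose that no $S_a$ is a singleton. Then the first point of $\bigcup_a S_a$ lies in only one $S_a$, since otherwise two of the subintervals would contain both it and its successor. Likewise the last point lies in only one $S_a$. These two distinct points belong to $\supp v$, contrary to (D). So some $S_a$ is a singleton, and it equals $\{d_t\}$ by (S).

\paragraph{The number of unpaired users is even}
If the local functional just found has consecutive support, then $u_t$ is paired. So for an unpaired $u_t$ the support is $\{a,a+2\}$, with $a+1\notin A_t$. This forces $s=4$ and $t\in\{a-3,a+2\}$.

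Conversely, each support $\{a,a+2\}$ gives $d_{a+2}=a$ and $d_{a-3}=a+2$. As $m\ge7$, the users $u_{a-3}$ and $u_{a+2}$ are distinct and unpaired. Different supports give disjoint pairs of users. Indeed, if $a+2=a'-3$, comparing desired messages gives $a=a'+2$, so $u_a$ is unpaired although $a\in L$. The unpaired users therefore also split into pairs, and $m$ is even.\hfill$\square$

\section{Proof of Theorem~\ref{thm:ach}}
\label{sec:ach}

\subsection{Achievable schemes}
View the messages as elements of $\mathbb F_{2^\kappa}$ and let $x=Gw$ for an $\ell\times m$ matrix $G$. A \emph{window} is a list of $p$ circularly consecutive columns of $G$. A column is \emph{isolated} in a window if it is not in the span of the other columns there. We call $G$ \emph{valid} if
\begin{itemize}
\item[(C1)] every row vanishes on some window;
\item[(C2)] every window has exactly one isolated column.
\end{itemize}

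Such a matrix gives a valid code. By (C1), each row can be sent by some user. User $u_t$ decodes the message of the isolated column of $P_t$ by applying a functional that kills the other columns (cf.~\cite{content}). For any other $j\in P_t$ there is a vector $\zeta$ supported in $P_t$ with $G\zeta=0$ and $\zeta_j=1$. Adding multiples of $\zeta$ to $w$ fixes $(x,W_{A_t})$ and runs $w_j$ through all its values. So $w_j$ is independent of $(x,W_{A_t})$.

\begin{lem}[Repetition]
\label{lem:rep}
A valid matrix for $(m,s)$ yields a valid matrix for $(m+p,s+p)$ with the same number of rows.
\end{lem}
\begin{proof}
Write $G=[B\ C]$, where $C$ has $p$ columns, and take $[B\ C\ C]$. A window that crosses the junction of the two copies of $C$ is a rotation of $C$. The other windows are exactly those of $G$. So (C1) and (C2) persist.
\end{proof}

Our main construction cuts the circle of users into $\ell$ groups. Take a cyclic list of $\ell\ge3$ pairs $(\alpha_i,\beta_i)$ of positive integers, whose sizes $n_i:=\alpha_i+\beta_i$ sum to $m$. The list is a \emph{chain} if each step $i$, from pair $i-1$ to pair $i$, is of one of two types:
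\begin{align*}
\text{loose:}&\quad \alpha_{i-1}=1\ \text{ and }\ n_{i-1}+n_i\le s;\\
\text{tight:}&\quad \alpha_{i-1}=\beta_i\ \text{ and }\ n_{i-1}+\alpha_i=s.
\end{align*}
Extend the list periodically. Starting from any integer $c_0$, put
\[
a_i=c_{i-1}+\alpha_i,\qquad c_i=a_i+\beta_i\qquad(i\in\mathbb Z).
\]
Transmission $i$, with $i$ taken modulo $\ell$, has support
\begin{equation}
\label{eq:T}
T_i:=\{a_i\}\cup[c_i:a_{i-1}+s].
\end{equation}
Group $i$ consists of the users $u_t$ with $c_{i-1}<t\le c_i$. Its first $\alpha_i$ users will decode $w_{a_i+s}$, and its last $\beta_i$ users will decode $w_{a_i}$.

\begin{lem}[Chain codes]
\label{lem:chain}
Suppose that a chain satisfies, for all $i$,
\begin{align}
n_i&\le p-1,\tag{H1}\\
\ell+\alpha_i&\le p+1,\tag{H2}\\
c_i-a_{i-1}&\le\max\{p,s-2\}.\tag{H3}
\end{align}
Then, for all large $\kappa$, some valid matrix over $\mathbb F_{2^\kappa}$ has row supports $T_1,\dots,T_\ell$.
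\end{lem}

The proof is in the Appendix. We now go through the three cases of the theorem.

\subsection{Case $p\mid m$: $\ell=\frac ms$}
Let $m=kp$. Each user lacks exactly one of $w_p,w_{2p},\dots,w_{kp}$. Split $w_{ip}$ into $k-1$ equal parts $w_{i,j}$, $j\in[1:k]\setminus\{i\}$. For each $j$, a user lacking $w_{jp}$ sends $\sum_{i\ne j}w_{i,j}$. A user lacking $w_{ip}$ recovers all its parts, and no other message unknown to that user enters the code. The length is $k/(k-1)=m/s$.

\subsection{Case $p\nmid m$, $m>2s$: $\ell<\frac{3m}{2s}+3$}
Here either $s\ge5$, or $s\in\{3,4\}$ and $m$ is even.

For odd $s\ge3$ and even $m$, the matrix
\begin{equation}
\label{eq:twins}
[\,e_1\ e_1\ e_2\ e_2\ \cdots\ e_{m/2}\ e_{m/2}\,]
\end{equation}
of standard basis vectors is valid, because each window has odd length and contains exactly one column without its twin. For $s=3$ this is the code of~\cite{isit}, of length $3m/(2s)$.

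Let $s\ge4$, and write $m=2sq+r$ with $q\ge0$ and $s<r\le3s$. Take the shortest prefix of
\[
2,\ s-2,\ 2,\ s-2,\ 2,\ s-2
\]
whose sum is at least $r$. Its length $k$ satisfies $3\le k\le6$, and $k\le4$ if $r\le2s$. Hence $k<3r/(2s)+3$.

By minimality, $r>2(k-2)+(s-2)$. This gives $r\ge2k$, where for $s=4$ we use that $r$ is even. We can therefore lower the terms of the prefix, keeping each at least $2$, to get integers $g_1=2,g_2,\dots,g_k$ with sum $r$. Consider the list
\[
\underbrace{(1,1),(s-2,1),(1,s-2)}_{\text{repeated $q$ times}},\ (1,g_1-1),\dots,(1,g_k-1).
\]
Its sizes sum to $m$. Each triple is followed by $(1,1)$, so the steps leaving its three pairs are tight. The steps leaving the last $k$ pairs are loose, since each joins a size $2$ to a size at most $s-2$.

Conditions (H1) and (H3) hold because $n_i<s<p$ and $c_i-a_{i-1}\le s$. For each $i$, at least two groups have size at least $\alpha_i+1$, and all have size at least $2$. Thus $\ell+\alpha_i-1\le m/2<p$, which gives (H2). Lemma~\ref{lem:chain} now provides a code of length
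\[
3q+k<3q+\frac{3r}{2s}+3=\frac{3m}{2s}+3 .
\]

\subsection{Case $p\nmid m$, $m<2s$: $\ell\le4$}
Here $m>2p$. Also $p\ge3$, since $p=2$ with $m$ odd is excluded.

\subsubsection{Subcase $p\ge4$}
By Lemma~\ref{lem:rep} we may assume $2p<m<3p$. Take four nearly equal groups:
\[
\ell=4,\qquad c_i=\lfloor im/4\rfloor,\qquad \alpha_i=1 .
\]
Then $n_i\ge2$ and $n_{i-1}+n_i\le\lceil m/2\rceil\le s$, so all steps are loose. Condition (H1) follows from $m\le4(p-1)$, and (H2) from $p\ge4$. Finally,
\[
c_i-a_{i-1}\le\Big\lceil\frac m2\Big\rceil-1=\Big\lceil\frac{p+(s-2)}2\Big\rceil\le\max\{p,s-2\}.
\]
So Lemma~\ref{lem:chain} applies.

\subsubsection{Subcase $p=3$}
The value $m=7$ is excluded, so by Lemma~\ref{lem:rep} it suffices to treat $m=8$ and $m=10$. For $m=8$ use~\eqref{eq:twins}. For $m=10$ use
\[
[\,e_1\ e_1\ e_2\ e_2\ e_1\ e_1\ e_2\ e_2\ e_3\ e_3\,].
\]
Each window consists of two equal basis vectors and a different one, and each row has three consecutive zeros on the circle. This proves Theorem~\ref{thm:ach}.\hfill$\square$

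\begin{rem}
For $(m,s)=(9,5)$, formula~\eqref{eq:T} gives
\[
\{1,2,3\},\quad\{3,4,5,6\},\quad\{5,6,7,8\},\quad\{7,9,1\}.
\]
Up to rotation, these are the supports listed for this case in~\cite{itw}. The choice of coefficients matters. If all of them equal one, as they do there, then $u_8$ obtains $w_7$ from the last transmission, and then $w_4$ from the sum of the middle two. The generic coefficients of Lemma~\ref{lem:chain} prevent such cancellations, so overlapping transmissions need no separate treatment.
\end{rem}

\section{Conclusion}
\label{sec:end}
We gave short proofs of the linear infeasibility and achievability theorems for secure decentralized PICOD with circular side information. Four transmissions suffice in every linearly feasible case with $m<2s$. We have not tried to minimize the field size or the length for individual pairs $(m,s)$, and for some pairs the schemes of~\cite{itw} are shorter.

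\appendix[Proof of Lemma~\ref{lem:chain}]
If step $i$ is tight, then $a_i=c_{i-2}+s$ and $c_i=a_{i-1}+s$. If it is loose, then $c_i\le c_{i-2}+s=a_{i-1}+s-1$. In both cases the two smallest elements of $T_i$ are $a_i$ and $c_i$, and the two largest are $c_{i-2}+s$ and $a_{i-1}+s$. In particular $T_i\subseteq A_{a_i}$, which gives (C1).

Fill the positions $T_i$ of row $i$ with independent indeterminates, whose values will be chosen at the end. To verify (C2), fix a user $u_t$ and renumber the groups so that $c_{-1}<t\le c_0$. The rows are numbered $0,\dots,\ell-1$.

\subsection{Decodability}
All elements of $T_0\setminus\{a_0\}$ and $T_1\setminus\{a_0+s\}$ lie in $[c_0:c_{-1}+s]\subseteq A_t$. Also $|t-a_0|<n_0<\min\{p,s\}$. Hence:
\begin{itemize}
\item if $t\le a_0$, then $a_0\in A_t$ and $d:=a_0+s\in P_t$;
\item if $t>a_0$, then $a_0+s\in A_t$ and $d:=a_0+m=a_\ell\in P_t$.
\end{itemize}
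Thus rows $0$ and $1$ together have exactly one nonzero entry in the window $P_t$. It lies in column $d$, which is therefore isolated.

\subsection{Security constraint}
We claim that
\begin{equation}
\label{eq:hall}
\parbox{0.8\columnwidth}{any $k\ge1$ of the sets $T_2,\dots,T_{\ell-1}$ together contain at least $k+1$ elements of $P_t\setminus\{d\}$.}
\end{equation}
Put
\[
b:=\max\{t,a_0+1\}+s,\qquad H:=[b:t+m-1]\setminus\{a_\ell\},
\]
so that $H\subseteq P_t\setminus\{d\}$. It suffices to find $y_2<\dots<y_{\ell-1}$ such that $y_j$ belongs to $T_j\cap H$ and is not its smallest element. Indeed, $k$ of the sets then contain their $k$ points $y_j$, and the first of them contains a smaller point of $H$.

We have $b\le c_0+s<c_{\ell-1}$ by (H1), and $[b:c_{\ell-1}]\subseteq H$. By (H2), $|H|\ge p-\alpha_0\ge\ell-1$. List the elements of $H$ as $h_1<h_2<\cdots$. Then $h_2=b+1$ and $h_j\le b+j$. Since every group has size at least $2$, we also have $a_{j-1}+s\ge b+2j-3$ for $j\ge2$. Therefore
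\begin{equation}
\label{eq:h}
b<h_j\le a_{j-1}+s\qquad(2\le j\le\ell-1).
\end{equation}
For these $j$, define $y_j:=\max\{h_j,z_j\}$, where
\[
z_j:=\begin{cases}
c_j, & a_j\ge b,\\
c_j+1, & a_j<b,\ j<\ell-1,\\
c_j+2, & a_j<b,\ j=\ell-1.
\end{cases}
\]

We check that $z_j\in T_j$, and that $z_j\in H$ whenever $z_j\ge b$.
\begin{itemize}
\item In the first case, $c_j\in T_j$ and $c_j\le c_{\ell-1}$.
\item In the second case, $a_j<b\le c_{j-2}+s$, so step $j$ is loose and $c_j+1\in T_j$. Also $c_j+1<c_{\ell-1}$.
\item In the third case, $a_{\ell-1}<b$ gives
\[
p<\max\{t,a_0+1\}-a_{-1}\le c_0-a_{-1}.
\]
So the maximum in (H3) is $s-2$. It follows that $c_{\ell-1}+2\in T_{\ell-1}$, that all steps are loose, and that all $\alpha_i$ equal $1$. Now $a_0+1-a_{-1}=n_{-1}+1\le p$, so the last display forces $t\ge a_0+2$. Hence $c_{\ell-1}+2=a_\ell+1\in H$.
\end{itemize}

Together with~\eqref{eq:h}, this shows that $y_j\in[c_j:a_{j-1}+s]\cap H\subseteq T_j\cap H$. Both $h_j$ and $z_j$ increase strictly with $j$, the latter because $c_{j+1}\ge c_j+2$. So $y_j$ does too. A smaller element of $T_j\cap H$ is $a_j$ if $a_j\ge b$, and $\max\{b,c_j\}$ otherwise. This proves~\eqref{eq:hall}.

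Hall's theorem~\cite{hall} states that finitely many finite sets have distinct representatives if, for every $k$, any $k$ of them together contain at least $k$ elements. Let $e\in P_t\setminus\{d\}$. By~\eqref{eq:hall}, the sets $T_2,\dots,T_{\ell-1}$ have distinct representatives in $P_t\setminus\{d,e\}$. The minor on these columns and on rows $2,\dots,\ell-1$ is a nonzero polynomial over $\mathbb F_2$, since different permutations contribute different monomials.

Multiply these minors, over all $t$ and $e$, and multiply the result by all the indeterminates. Once $2^\kappa$ exceeds the degree of this product, it has a nonzero value at some point over $\mathbb F_{2^\kappa}$. Use that point to define $G$.

For each $t$ and $e$, the $\ell-2$ selected columns are independent and vanish in rows $0$ and $1$. They therefore span every vector that vanishes in those two rows, including column $e$. Thus $d$ is the only isolated column of $P_t$, and (C2) holds.\hfill$\square$

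\end{document}
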